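\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dG}{\delta^{\mathrm G}}
\newcommand{\diff}{\,\mathrm{d}}

\title{Sharp Limits for Comparing Privacy Guarantees\\ via Finitely Many Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A guarantee in $f$-differential privacy is a curve, yet private algorithms are compared through a few numbers. Zheng, Dong, Long and Su paired their Edgeworth approximation with such a privacy interpreter, which uses the fixed point of the curve and the area under it. We determine how far this can be improved by any $k$ monotone parameters that are compared coordinatewise. Over all symmetric trade-off functions, the least worst-case error, measured in the adversary's Bayes error, is exactly $(2k+\sqrt2)^{-2}$, whereas $(\eps,\delta)$ pairs, divergences and areas cannot beat order $1/k$. We then consider compositions of $n$ steps with privacy losses of order $n^{-1/2}$, under moment and Cram\'er conditions and allowing a negligible failure probability. For symmetric steps and fixed $k$, the optimal error has order $n^{-2}\log^{(k-1)}n$, where the logarithm is iterated $k-1$ times. For general steps it is the square root of this rate. On these classes the fixed point and the area together have the same error rate as the fixed point alone, while replacing the area by one value of $\eps$ gives the optimal two-parameter rate.
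\end{abstract}

\section{Introduction}

An organization that analyzes sensitive data often has to decide which of two algorithms protects individuals better. Differential privacy (DP) \cite{dwork} makes this question precise, and $f$-differential privacy \cite{drs} answers it in full. Each algorithm is assigned the trade-off function between the type I and type II errors of an adversary, and a higher curve means more privacy against every attack. Curves are awkward to publish, however, so the decision is usually based on a short list of parameters. This leads to the following question:
\begin{center}
\emph{If one algorithm beats another on each of $k$ privacy parameters,\\ how much less private can it still be?}
\end{center}

The question arises from the work of Zheng, Dong, Long and Su \cite{zdls}. Under composition, the central limit theorem (CLT) of \cite{drs} leads to Gaussian differential privacy (GDP), whose curves are ordered by a single number. The Edgeworth approximation of \cite{zdls} reduces the error for $n$ compositions from $O(n^{-1/2})$ to $O(n^{-3/2})$ under regularity assumptions, but its curves can cross. To compare them, \cite[Section 4]{zdls} introduces a \emph{two-parameter privacy interpreter} $(\mu^*,\gamma)$, built from the fixed point of a curve and the area under it, and notes that it applies to general trade-off functions. No error bound is given for this comparison. In particular, it is not clear whether any interpreter can retain the accuracy that the expansion gains.

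Later work has supplied error bounds for analytical accountants \cite{wang,spa}. Closest to our question, Kaissis et al.\ \cite{kaissis} show that algorithms sharing one $(\eps,\delta)$ pair can differ substantially. They measure the difference by the $\Delta$-divergence, which we adopt, and prove that ranking $n$-fold compositions by their CLT parameter has error $O(n^{-1/2})$. Gomez et al.\ \cite{gomez} ask for privacy reports that are concise, ordered and accurate, and recommend the GDP parameter on empirical grounds. Outside privacy, finite families of monotones that capture an order \emph{exactly} have been ruled out, under various regularity requirements, for majorization \cite{hack} and for quantum resource theories \cite{datta}. Trade-offs between the dimension of a score and its tolerance are studied in a finite-dimensional setting in \cite{dimred}. We know of no earlier result giving the optimal error of $k$ privacy parameters.

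We consider arbitrary parameters, subject only to monotonicity, and compare them coordinatewise as in \cite{zdls}. Our findings are as follows.
\begin{itemize}
\item Over all symmetric trade-off functions, the optimal error in $\Delta$-divergence is exactly $(2k+\sqrt2)^{-2}$ for every $k$, and an explicit interpreter attains it. The error of $(\mu^*,\gamma)$ is exactly $2/27$, about $2.17$ times the optimum for $k=2$.

\item On the same class, conventional parameters are quadratically worse. Any $k$ parameters chosen among $(\eps,\delta)$ values, divergences, GDP parameters, powers at fixed levels and the area have error $\Omega(1/k)$.

\item For compositions of $n$ symmetric steps that are regular in the sense of Definition~\ref{def:class}, the optimal errors of one, two, three, \dots\ parameters have orders
\[
\frac1n,\qquad \frac{\log n}{n^2},\qquad \frac{\log\log n}{n^2},\qquad\dots
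\]
For regular steps that need not be symmetric, they are the square roots of these rates. In both cases $(\mu^*,\gamma)$ has the one-parameter rate.

\item Three numbers describe a composition of regular, possibly asymmetric steps to within $O(n^{-3/2})$, but an interpreter with that error needs $\Theta(n^{1/4})$ parameters.
\end{itemize}

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:all} treats arbitrary trade-off functions and Section~\ref{sec:comp} treats compositions. Section~\ref{sec:ex} gives examples. The remaining proofs are in the appendices.

\section{Preliminaries on $f$-Differential Privacy}\label{sec:prelim}

We first recall some facts from \cite{drs}.

\paragraph{Trade-off function.}
For distributions $P,Q$, let $T(P,Q)(\alpha)=\inf\{1-\E_Q\phi:\E_P\phi\le\alpha\}$, where $\phi$ ranges over tests. The class $\cT$ of such functions consists of the convex, continuous, nonincreasing $f:[0,1]\to[0,1]$ with $f(\alpha)\le1-\alpha$. If $f=T(P,Q)$, then $f^{-1}=T(Q,P)$. We write $\cF$ for the class of symmetric functions, those with $f=f^{-1}$. Examples are $G_\mu=T(\N(0,1),\N(\mu,1))$ and the function $f_{\eps,\delta}$ that expresses $(\eps,\delta)$-DP. Composition corresponds to $T(P_1,Q_1)\otimes T(P_2,Q_2)=T(P_1\times P_2,Q_1\times Q_2)$.

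\paragraph{Duality to $(\eps,\delta)$-DP.}
The profile of $f=T(P,Q)$ is $\delta_f(\eps)=\sup_\phi(\E_Q\phi-e^\eps\E_P\phi)$ for $\eps\in\R$. We have $f(\alpha)=\sup_\eps\{1-\delta_f(\eps)-e^\eps\alpha\}$, so $f\ge g$ if and only if $\delta_f\le\delta_g$. For $f\in\cF$,
\begin{equation}\label{eq:sym}
\delta_f(-\eps)=1-e^{-\eps}+e^{-\eps}\delta_f(\eps).
\end{equation}
The symmetrization $\min\{g,g^{-1}\}^{**}$ has profile $\max\{\delta_g,\delta_{g^{-1}}\}$, and $f\otimes f_{0,\delta_0}$ has profile $\delta_0+(1-\delta_0)\delta_f$. We put $\eps_f(\delta)=\inf\{\eps\ge0:\delta_f(\eps)\le\delta\}$.

\paragraph{Excess privacy loss.}
We measure the failure of the inequality $f\ge g$ by
\[
\Delta(f,g)=\sup_{\eps\in\R}\frac{\delta_f(\eps)-\delta_g(\eps)}{1+e^\eps}.
\]
Up to the order of its arguments, this is the $\Delta$-divergence of \cite{kaissis}. It is the largest decrease, over all priors, in the adversary's Bayes error when $g$ is replaced by $f$. We also use the larger quantity $\Delta_\infty(f,g)=\sup_\eps\{\delta_f(\eps)-\delta_g(\eps)\}$. By \eqref{eq:sym}, only $\eps\ge0$ matters for symmetric functions.

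\paragraph{Privacy interpreters.}
Throughout, small values of a parameter indicate more privacy.

\begin{definition}
A \emph{parameter} on a class $\cC\subseteq\cT$ is a map $\theta:\cC\to[-\infty,\infty]$ such that $f\ge g$ implies $\theta(f)\le\theta(g)$. A \emph{$k$-parameter interpreter} is a list $\theta_1,\dots,\theta_k$ of parameters. It \emph{prefers} $f$ to $g$ if $\theta_j(f)\le\theta_j(g)$ for all $j$. Its \emph{error} is the supremum of $\Delta(f,g)$ over all $f,g\in\cC$ such that it prefers $f$ to $g$. The infimum of the error over all $k$-parameter interpreters is denoted by $E_k(\cC)$.
\end{definition}

Monotonicity says that the interpreter recognizes every true improvement in privacy. Without it, an interpreter could avoid all mistakes by declaring distinct curves incomparable. No continuity is assumed.

Let $\alpha^*$ be the fixed point of $f\in\cF$. The interpreter of \cite{zdls} uses
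\[
\mu^*(f)=\Phi^{-1}(1-\alpha^*)-\Phi^{-1}(\alpha^*),\qquad \gamma(f)=\int_0^1f(\alpha)\diff\alpha,
\]
and its parameters in our sense are $\mu^*$ and $-\gamma$. Since $\delta_f(0)=1-2\alpha^*$, comparing $\mu^*$ amounts to comparing $\delta_f(0)$. The comparison in \cite{zdls} uses strict inequalities, and our statements about $(\mu^*,\gamma)$ hold under either convention.

The number $E_k$ quantifies the order dimension of Dushnik and Miller \cite{dm}, and the next lemma is their classical argument.

\begin{lemma}\label{lem:dm}
Suppose that $k+1$ pairs $(f_i,g_i)$ in $\cC$ satisfy $f_i\ge g_l$ whenever $i\ne l$. Then every $k$-parameter interpreter prefers $f_i$ to $g_i$ for some $i$.
\end{lemma}
\begin{proof}
Otherwise one parameter $\theta$ fails the comparison for two indices $i\neq l$. Then $\theta(f_i)>\theta(g_i)\ge\theta(f_l)>\theta(g_l)\ge\theta(f_i)$, which is impossible.
\end{proof}

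\section{An Optimal $k$-Parameter Privacy Interpreter}\label{sec:all}

When the curves are unrestricted, the problem can be solved exactly.

\begin{theorem}\label{thm:exact}
For every $k\ge1$,
\[
E_k(\cF)=\frac1{(2k+\sqrt2)^2},\qquad E_k(\cT)=\frac1{(k+\sqrt2)^2}.
\]
Both values are attained by the interpreter \eqref{eq:opt} below.
\end{theorem}

\subsection{Technical Details}

For $f=T(P,Q)$, define the advantage curve
\[
D_f(u)=\sup\{\E_Q\phi-\E_P\phi:\ \E_P\phi+\E_Q\phi=u\},\qquad 0\le u\le2.
\]
The region between $0$ and $D_f$ is the image of $\{f(\alpha)\le\beta\le1-\alpha\}$ under the map $(\alpha,\beta)\mapsto(1+\alpha-\beta,1-\alpha-\beta)$. Hence $f\mapsto D_f$ is an order-reversing bijection from $\cT$ onto the concave $1$-Lipschitz functions on $[0,2]$ that vanish at both ends. Symmetry of $f$ means $D_f(2-u)=D_f(u)$. In that case $D_f$ is nondecreasing on $[0,1]$, and
\begin{equation}\label{eq:mugamma}
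\delta_f(0)=D_f(1),\qquad \gamma(f)=\frac12-\int_0^1D_f(u)\diff u.
\end{equation}
For $s=\tanh(\eps/2)$, the definitions give $D_f^*(s):=\max_u\{D_f(u)-su\}=2\delta_f(\eps)/(1+e^\eps)$. Since also $D_f(u)=\inf_{|s|<1}\{D_f^*(s)+su\}$, we obtain
\begin{equation}\label{eq:gap}
2\Delta(f,g)=\sup_{|s|<1}(D_f^*-D_g^*)(s)=\max_u(D_f-D_g)(u).
\end{equation}

Let $t=1/(1+\sqrt2k)$ for the class $\cF$ and $t=2/(2+\sqrt2k)$ for the class $\cT$. In both cases Theorem~\ref{thm:exact} asserts that $E_k=t^2/2$. The optimal parameters are
\begin{equation}\label{eq:opt}
\theta_j(f)=\max_{0\le u\le2}\Big\{D_f(u)-\frac{(u-z_j)^2}2\Big\},\qquad z_j=2t-1+(2j-1)\sqrt2\,t,\qquad 1\le j\le k.
\end{equation}
Each is the best advantage of an adversary who pays a quadratic penalty for departing from a prescribed rejection rate, and is computed by one concave maximization on an interval. These are values of a Moreau envelope \cite{moreau}. The idea of probing a convex body from a net of outside points goes back to Dudley \cite{dudley}.

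\subsection{Error Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Upper bound.} Suppose that $D_f(u)-D_g(u)>t^2$, and let $s\in[-1,1]$ be a supergradient of $D_g$ at $u$. In the symmetric case we may take $u\le1$ and $s\ge0$. The tangent line is nonnegative at $0$ and at $2$, while $D_f(u)\le\min\{u,2-u\}$. Therefore
\[
u(1-s)>t^2,\qquad (2-u)(1+s)>t^2.
\]
The inequality of arithmetic and geometric means gives $2t-1<u-s<3-2t$. In the symmetric case we also have $u-s\le1$. By the choice of $t$, in either case $u-s$ lies in $[2t-1,\,2t-1+2\sqrt2kt]$. So $|u-s-z_j|\le\sqrt2\,t$ for some $j$. Bounding $D_g$ by its tangent line, we get
\[
\theta_j(g)\le D_g(u)-\frac{(u-z_j)^2}2+\frac{(u-s-z_j)^2}2<D_f(u)-\frac{(u-z_j)^2}2\le\theta_j(f).
\]
Thus $f$ is not preferred to $g$, and the error is at most $t^2/2$ by \eqref{eq:gap}.

\emph{Lower bound.} Draw a concave polygon starting at the origin. Its first edge has width $t$ and slope $1$. The next $k$ edges have width $\sqrt2\,t$ and slopes $1-t-(2i-1)t/\sqrt2$ for $i=1,\dots,k$. Let $p_0,\dots,p_k$ be the right endpoints of these edges. For $\cT$, a last edge of width $t$ and slope $-1$ ends at $(2,0)$. For $\cF$, the point $p_k$ has abscissa $1$ and is reached with slope $t/\sqrt2$, and we complete the polygon by reflection.

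A vertex between edges of widths $a,b$, at which the slope drops by $\sigma$, lies $\sigma ab/(a+b)$ above the chord joining its neighbors. Here either $\{a,b\}=\{t,\sqrt2t\}$ and $\sigma=t+t/\sqrt2$, or $a=b=\sigma=\sqrt2t$. Both cases give $t^2$.

Let $D_{f_i}$ be the least advantage curve in the class that passes through $p_i$. Let $D_{g_i}$ be the least one that passes through all $p_l$ with $l\ne i$. Then $f_i\ge g_l$ for $i\ne l$, and $\Delta(f_i,g_i)\ge t^2/2$. Lemma~\ref{lem:dm} completes the proof.
\end{proof}

The next two propositions are proved in Appendix~\ref{app:props}. The first locates the interpreter of \cite{zdls} on this scale. The second solves the problem for additive error in $\delta$.

\begin{proposition}\label{prop:227}
On $\cF$, the error of $\mu^*$ alone is $1/8$ and the error of $(\mu^*,\gamma)$ is $2/27$.
\end{proposition}

\begin{proposition}\label{prop:sup}
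If $\Delta$ is replaced by $\Delta_\infty$, then $E_k(\cF)=1/(k+1)$, and the error of $(\mu^*,\gamma)$ on $\cF$ is $1$.
\end{proposition}

\subsection{The Cost of Conventional Parameters}

Let $f\oplus g$ be the trade-off function of the algorithm that tosses a public fair coin to choose between algorithms with curves $f$ and $g$. Its profile is $(\delta_f+\delta_g)/2$. Call a parameter \emph{mixture-convex} if $\theta(f\oplus g)\le\max\{\theta(f),\theta(g)\}$, a form of the convexity axiom of Kifer and Lin \cite{kl}. This covers $\delta_f(\eps)$, $\eps_f(\delta)$, $\mu^*$, all $f$-divergences and R\'enyi divergences, and the least $\mu$ with $f\ge G_\mu$.

Call a parameter \emph{average-concave} if $\theta(\bar f)\ge\min\{\theta(f),\theta(g)\}$ whenever $D_{\bar f}=(D_f+D_g)/2$. This covers $-\gamma$ by \eqref{eq:mugamma}. It also covers the power $1-f(\alpha)$ at a fixed level, because $f(\alpha)\le\beta$ is equivalent to $D_f(1+\alpha-\beta)\ge1-\alpha-\beta$.

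\begin{theorem}\label{thm:convex}
On $\cF$, the optimal error of $k$ mixture-convex parameters lies between $1/(24k)$ and $1/(8k)$. If each of the $k$ parameters is either mixture-convex or average-concave, the error is at least $1/(512k)$.
\end{theorem}

The proof is in Appendix~\ref{app:convex}. Thus it takes order $k^2$ conventional parameters to match the $k$ parameters in \eqref{eq:opt}.

\section{Privacy Interpreters under Composition}\label{sec:comp}

We now turn to the curves for which $(\mu^*,\gamma)$ was designed. We treat general steps ($d=1$) and symmetric steps ($d=2$) together by writing
\[
h=n^{-d/2},\qquad x=\eps^d\quad(\eps\ge0).
\]

\begin{definition}\label{def:class}
Fix $K\ge1$. A pair $(P,Q)$ of mutually absolutely continuous distributions is a \emph{regular step} if $X=\sqrt n\log(\mathrm dQ/\mathrm dP)$ satisfies, under both $P$ and $Q$,
\begin{equation}\label{eq:reg}
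\E X^8\le K,\qquad |\E e^{itX}|\le\exp(-\min\{t^2,1\}/K)\quad\text{for all }t\in\R.
\end{equation}
The class $\cC_{n,d}$ consists of the curves $\min\{g,g^{-1}\}^{**}$ with $g=f_1\otimes\dots\otimes f_n\otimes f_{0,\delta_0}$, where each $f_i$ is the trade-off function of a regular step and $0\le\delta_0\le Kh^3$. For $d=2$ every $f_i$ must be symmetric.
\end{definition}

The second condition in \eqref{eq:reg} is a uniform Cram\'er condition. The failure probability $\delta_0$ has the order of the remainder in Lemma~\ref{lem:normal} below. Our lower bounds use it to turn domination up to that remainder into exact domination.

Let $\ell_0=n$ and $\ell_j=\log\ell_{j-1}$, so that $\ell_j=\log^{(j)}n$.

\begin{theorem}\label{thm:comp}
There is an absolute constant $K_0$ such that the following holds for fixed $K\ge K_0$, for $d\in\{1,2\}$ and for large $n$, with the error measured by either $\Delta$ or $\Delta_\infty$.
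\begin{enumerate}
\item[(a)] For each fixed $k\ge1$,
\[
E_k(\cC_{n,d})\asymp\Big(\frac{\log^{(k-1)}n}{n^2}\Big)^{d/2}.
\]
This order is attained by $\big(\mu^*(f),\eps_f(\eta_1),\dots,\eps_f(\eta_{k-1})\big)$, where $\eta_j=\ell_{j-1}^{-d/2}/\ell_j$.
\item[(b)] The error of $(\mu^*,\gamma)$ on $\cC_{n,d}$ has order $h$.
\item[(c)] There are $c,C>0$ such that $E_k(\cC_{n,d})\ge ch^2/k^2$ for $1\le k\le ch^{-1/2}$, and $E_k(\cC_{n,d})\le C(h^2/k^2+h^3)$ for $k\ge\log^4n$.
\end{enumerate}
The constants depend only on $K$, and in (a) also on $k$. The lower bounds use only compositions of $n$ identical steps with bounded privacy loss, together with the factor $f_{0,\delta_0}$.
\end{theorem}

By (c), order $h^{-1/2}$ parameters are necessary and sufficient for error $O(h^3)$. For general steps this means $\Theta(n^{1/4})$ parameters for error $O(n^{-3/2})$. Below, $c$ and $C$ denote positive constants that may change from line to line.

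\subsection{Technical Details}

Let $\dG(v,\eps)$ be the profile of $G_{\sqrt v}$, and let $q_v$ be the density of $\N(v/2,v)$. Then $\dG(v,\eps)=\int_0^\infty(1-e^{-t})q_v(\eps+t)\diff t$. For $v$ in a compact subset of $(0,\infty)$ and $0\le\eps'\le\eps$, with $x'=(\eps')^d$, direct calculation gives
\begin{equation}\label{eq:gauss}
\partial_v\dG(v,\eps)=\frac{q_v(\eps)}2,\qquad \dG(v,\eps)\asymp\frac{q_v(\eps)}{1+\eps^2},\qquad (1+x-x')\,q_v(\eps)\le Cq_v(\eps').
\end{equation}

The first lemma rewrites the degree-$2$ Edgeworth expansion in the manner of Cornish and Fisher \cite{cf}. It says that a composition is Gaussian with a variance that is quadratic in $x$.

\begin{lemma}\label{lem:normal}
For large $n$ and each $f\in\cC_{n,d}$, there is a polynomial $V_f(x)=a_0+a_1hx+a_2h^2x^2$ with $1/C\le a_0\le C$ and $|a_1|,|a_2|\le C$ such that
\[
|\delta_f(\eps)-\dG(V_f(x),\eps)|\le Ch^3\qquad\text{for }0\le\eps\le\log n.
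\]
Moreover, $\delta_f(\eps)\le Ch^3$ for $\eps\ge\frac12\log n$. The constant $C$ depends only on $K$.
\end{lemma}

So three numbers determine the curve up to $O(h^3)$. The lower bounds in Theorem~\ref{thm:comp} come from the requirement that the parameters be monotone and be compared coordinatewise.

The second lemma shows that the three coefficients can be varied freely. Call a polynomial $r(x)=\beta_0+\beta_1x+\beta_2x^2$ \emph{admissible} if $|\beta_0|\le h^{-2}$, $|\beta_1|\le h^{-1}$ and $|\beta_2|\le1$. Polynomials are ordered pointwise on $[0,\infty)$.

\begin{lemma}\label{lem:real}
There are constants $K_0,\kappa>0$ and $a_1^*,a_2^*$, depending at most on $d$, with the following property. For $K\ge K_0$, large $n$ and each admissible $r$, there are $f_r,g_r\in\cC_{n,d}$ for which Lemma~\ref{lem:normal} holds with the polynomial
\[
V_r(x)=\tfrac13+a_1^*hx+a_2^*h^2x^2+\kappa h^2r(x).
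\]
We have $V_r(x)\in[\frac14,\frac12]$ for $\eps\le\log n$, and $r\le r'$ implies $f_r\ge g_{r'}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:edge}. Together with \eqref{eq:gauss}, they show that whenever $\eps\le\log n$ and $r(x)\ge r'(x)$,
\begin{equation}\label{eq:viol}
\Delta(f_r,g_{r'})\ge ch^2\,w(x)\,\big(r(x)-r'(x)\big)-Ch^3,\qquad w(x):=\exp(-3x^{2/d}).
\end{equation}

The last lemma is the source of the iterated logarithm. Its proof shows that either the interpreter already makes a large error, or one of its parameters is useless on a box of logarithmic size. Put $\chi(x)=x^2$, $\Gamma(B)=(\log B)^{d/2}$ and
\[
\cA(B)=\{\beta_0+\beta_1x:\ |\beta_0|\le B^2,\ |\beta_1|\le B\}.
\]
Let $\Gamma^{(j)}$ be the $j$-th iterate of $\Gamma$, with $\Gamma^{(0)}(B)=B$.

\begin{lemma}\label{lem:box}
For each $k\ge1$ there are $c_k,B_k>0$ such that the following holds for $B\ge B_k$. If $\psi_1,\dots,\psi_k$ are nondecreasing maps from $\cA(B)\cup(\cA(B)+\chi)$ to $[-\infty,\infty]$, then there are $p,p'\in\cA(B)$ and $x\in[0,\Gamma(B)]$ with
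\[
\psi_j(p)\le\psi_j(p'+\chi)\ \text{ for all }j,\qquad w(x)\big(p(x)-p'(x)-x^2\big)\ge c_k\Gamma^{(k-1)}(B).
\]
\end{lemma}

\begin{proof}
For $k=1$, name the polynomials $0$ and $B(1-x)$ as $p,p'$ so that $\psi_1(p)\le\psi_1(p')$. Then $\psi_1(p)\le\psi_1(p'+\chi)$, and $p-p'-\chi$ is at least $B-4$ at $x=0$ or at $x=2$.

Let $k\ge2$ and let $B$ be large. Put $S=\Gamma(B)/24$ and $m(x)=S^2+Sx$. Every $p\in\cA(S)$ satisfies $-m\le p\le m$, and $\cA(B/2)+\cA(S)\subseteq\cA(B)$.

\emph{Case 1: $\psi_j(p_0+m)\le\psi_j(p_0-m+\chi)$ for some $j$ and some $p_0\in\cA(B/2)$.} By monotonicity, $\psi_j(p_0+p)\le\psi_j(p_0+p'+\chi)$ for all $p,p'\in\cA(S)$. Apply the induction hypothesis, with $S$ in place of $B$, to the $k-1$ maps $\psi_i(p_0+\cdot)$ with $i\ne j$. After translation by $p_0$, the resulting pair satisfies all $k$ inequalities. Its weighted gap is at least $c_{k-1}\Gamma^{(k-2)}(S)\ge c_k\Gamma^{(k-1)}(B)$.

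\emph{Case 2: there are no such $j$ and $p_0$.} Let $u(x)=2S(x-3S)$. Since $x^2\ge4Sx-4S^2$, we have $-m+\chi\ge m+u$. Hence, for all $j$ and all $p_0\in\cA(B/2)$,
\[
\psi_j(p_0+m)>\psi_j(p_0-m+\chi)\ge\psi_j(p_0+m+u).
\]
Let $N=\lfloor B/(4S)\rfloor$. The polynomials $0,u,\dots,Nu$ lie in $\cA(B/2)$, so chaining these inequalities gives $\psi_j(m+Nu)\le\psi_j(m)\le\psi_j(m+\chi)$ for all $j$. Take $p=m+Nu$, $p'=m$ and $x=4S=\Gamma(B)/6$. Then $p(x)-p'(x)-x^2=(2N-16)S^2\ge B$ and $w(x)\ge B^{-1/2}$. The weighted gap is at least $\sqrt B\ge\Gamma^{(k-1)}(B)$.
\end{proof}

\subsection{Error Analysis}

We now prove Theorem~\ref{thm:comp}. Since $\Delta\le\Delta_\infty$, it suffices to prove the lower bounds for $\Delta$ and the upper bounds for $\Delta_\infty$.

\paragraph{Lower bound in (a).}
Given parameters $\theta_1,\dots,\theta_k$, define
\[
\psi_j(r)=\sup\{\theta_j(f_{\tilde r}):\ \tilde r\text{ admissible},\ \tilde r\le r\}.
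\]
These maps are nondecreasing, and $\theta_j(f_r)\le\psi_j(r)\le\theta_j(g_r)$ by Lemma~\ref{lem:real}. Apply Lemma~\ref{lem:box} with $B=1/h$. The interpreter prefers $f_p$ to $g_{p'+\chi}$, and the point $x$ corresponds to $\eps\le\sqrt{\log B}\le\log n$. By \eqref{eq:viol}, the error is at least $ch^2\Gamma^{(k-1)}(1/h)-Ch^3$. This has order $h^2\ell_{k-1}^{d/2}$, as claimed.

\paragraph{Lower bound in (b).}
Take $r(x)=(x-1)/h$ and $f=f_r$, and let $g$ be the curve $f_{r'}$ for the zero polynomial $r'$. Write $q=q_{1/3}$. By Lemma~\ref{lem:real} and \eqref{eq:gauss}, uniformly in $\eps\ge0$,
\[
\delta_g(\eps)-\delta_f(\eps)=\tfrac12\kappa h\,q(\eps)(1-x)+o(h).
\]
Taking $x=0$ gives $\mu^*(f)<\mu^*(g)$, and taking $x=2$ gives $\Delta(f,g)\ge ch$. It remains to show that $\gamma(f)>\gamma(g)$.

By duality, $f(\alpha)-g(\alpha)\ge(\delta_g-\delta_f)(\log|g'(\alpha)|)$ for almost every $\alpha$. The convex functions $g$ converge to $G_{1/\sqrt3}$, so their derivatives converge almost everywhere. For uniform $\alpha$, the variable $\log|G_{1/\sqrt3}'(\alpha)|$ has density $q(-t)=e^{-t}q(t)$. Now \eqref{eq:sym} and bounded convergence give
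\[
\liminf_{n\to\infty}\frac{\gamma(f)-\gamma(g)}h\ge\kappa\int_0^\infty e^{-t}q(t)^2(1-t^d)\diff t.
\]
The right side is a positive multiple of $1-\E|Z|^d$ with $Z\sim\N(0,1/6)$, and is therefore positive.

\paragraph{Lower bound in (c).}
For $i=0,\dots,k$, let $r_i(x)=(x-i/k)^2-1/(4k^2)$. Both $r_i$ and $-r_i$ are admissible, and $r_i+r_l\ge0$ for $i\ne l$. So $f_{-r_i}\ge g_{r_l}$ for $i\neq l$. By Lemma~\ref{lem:dm}, some $f_{-r_i}$ is preferred to $g_{r_i}$. By \eqref{eq:viol} at $x=i/k$, the error is at least $ch^2/k^2-Ch^3$. This proves the bound when $k$ is at most a small multiple of $h^{-1/2}$.

\paragraph{Upper bounds.}
Let $f,g\in\cC_{n,d}$. Call $\eps'\in[0,\log n]$ a \emph{node} if $\delta_f(\eps')\le\delta_g(\eps')$. Each interpreter below makes $0$ a node whenever it prefers $f$ to $g$, so we assume that $0$ is a node. By Lemma~\ref{lem:normal}, the range $\eps\ge\frac12\log n$ contributes only $O(h^3)$.

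Put $H=V_f-V_g$ and $q=q_{V_g(0)}$. We have $H(0)\le Ch^3$, and for $\eps\le\log n$ we have $|H'|\le Ch$ and $|H''|\le Ch^2$. So wherever $H(x)\ge0$, every $v$ between $V_g(x)$ and $V_f(x)$ is within $O(h\log^2n)$ of $V_g(0)$, and hence $q_v(\eps)\asymp q(\eps)$. The mean value theorem now gives
\[
(\delta_f-\delta_g)(\eps)\le Ch^3+Cq(\eps)H(x)_+,\qquad H(x')\le Ch^3/q(\eps')\ \text{ at each node }\eps'.
\]
Using the bounds on $H'$ and $H''$ together with \eqref{eq:gauss}, we get for nodes $\eps'<\eps''$
\begin{align}
(\delta_f-\delta_g)(\eps)&\le Ch^3+Ch\,q(\eps')&&\text{if }\eps\ge\eps',\label{eq:extra}\\
(\delta_f-\delta_g)(\eps)&\le Ch^3\frac{q(\eps)}{q(\eps'')}+Ch^2q(\eps)(x-x')(x''-x)&&\text{if }\eps'\le\eps\le\eps''.\label{eq:inter}
\end{align}
Taking $\eps'=0$ in \eqref{eq:extra} shows that $\mu^*$ alone has error $O(h)$. This settles (b), and also (a) for $k=1$.

Let $k\ge2$ be fixed, and suppose that the interpreter in (a) prefers $f$ to $g$. For large $n$, the points $\eps_j=\eps_g(\eta_j)$ satisfy $0<\eps_{k-1}<\dots<\eps_1<\log n$ and $\delta_g(\eps_j)=\eta_j$, so they are nodes. Since $h^3=o(\eta_j)$, Lemma~\ref{lem:normal} and \eqref{eq:gauss} give $\eta_j\asymp q(\eps_j)/(1+\eps_j^2)$. It follows that
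\[
x_j=\eps_j^d\asymp\ell_j^{d/2},\qquad q(\eps_j)\asymp\ell_{j-1}^{-d/2}.
\]
In particular $q(\eps_1)\asymp h$. So \eqref{eq:extra} is $O(h^2)$ beyond $\eps_1$, and the first term of \eqref{eq:inter} is $O(h^2)$ between consecutive nodes. On $[\eps_{j+1},\eps_j]$ the second term is at most $Ch^2q(\eps_{j+1})x_j=O(h^2)$. On $[0,\eps_{k-1}]$ it is at most $Ch^2x_{k-1}=O(h^2\ell_{k-1}^{d/2})$. This proves (a).

For (c), use the parameters $\delta_f(\eps_j)$ with $\eps_j^d=x_j=j/(k-j)$ for $j=0,\dots,k-1$. Let $k\ge\log^4n$ and $\eps\le\frac12\log n$. Then $x\in[x_j,x_{j+1}]$ for some $j$, with $x_{j+1}-x_j\le2(1+x)^2/k$ and $\eps_{j+1}^2-\eps^2\le1$. So $q(\eps)\le Cq(\eps_{j+1})$. Since $(1+x)^4q(\eps)$ is bounded, \eqref{eq:inter} is $O(h^3+h^2/k^2)$. \qed

\section{Examples}\label{sec:ex}

\subsection{A Moderate Number of Parameters}

On $\cF$, the errors of $\mu^*$ and $(\mu^*,\gamma)$ are $0.125$ and about $0.074$. The optimal errors with one, two and three parameters are about $0.086$, $0.034$ and $0.018$. A worst case for $(\mu^*,\gamma)$ is that it prefers $(0,1/3)$-DP, which allows complete disclosure with probability $1/3$, to $(\log3.5,0)$-DP. Table~\ref{tab} evaluates Theorems~\ref{thm:exact} and~\ref{thm:convex}.

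\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
\toprule
Target error & $10^{-2}$ & $10^{-3}$ & $10^{-4}$\\ \midrule
Arbitrary parameters, necessary and sufficient & 5 & 16 & 50\\
Mixture-convex parameters, necessary & 5 & 42 & 417\\
Values of $\delta_f(\eps)$, sufficient & 13 & 125 & 1250\\ \bottomrule
\end{tabular}
\caption{Number of parameters for comparing all symmetric trade-off functions.}\label{tab}
\end{table}

\subsection{Comparing Guarantees for Noisy SGD}

The privacy bound for noisy stochastic gradient descent (SGD) in \cite{zdls} composes the steps $P=\N(0,1)$, $Q=p\N(1/\sigma,1)+(1-p)\N(0,1)$. Let $p=\nu/\sqrt n$, with $(\nu,\sigma)$ in a compact subset of $(0,\infty)^2$. At the output $y$ we have $X=\sqrt n\log(1+pW)$, where $W=e^{y/\sigma-1/(2\sigma^2)}-1$. For large $n$, $|X|\le2\nu|W|$, so the moment condition holds. Also $\mathrm dX/\mathrm dy$ is bounded above and away from zero for $y\in[0,1]$. So $X$ has a density bounded below on an interval of fixed length, which gives the Cram\'er condition.

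The upper bounds of Theorem~\ref{thm:comp} therefore apply with $d=1$. For such runs of $n$ steps, reporting $\mu^*$ and the value of $\eps$ at $\delta=1/(\sqrt n\log n)$ ranks the guarantees with error $O(\sqrt{\log n}/n)$, compared with the $O(n^{-1/2})$ bound for the CLT parameter in \cite{kaissis}. Our lower bounds concern the whole class $\cC_{n,1}$, and we do not claim them for noisy SGD alone. Steps that violate \eqref{eq:reg}, such as randomized response, are covered only by Section~\ref{sec:all}.

\appendix

\section{The Edgeworth Expansion of the Profile}\label{app:edge}

\subsection{Proof of Lemma~\ref{lem:normal}}

The factor $f_{0,\delta_0}$ changes a profile by at most $Kh^3$, so we may assume that $g=f_1\otimes\dots\otimes f_n$ with $f_i=T(P_i,Q_i)$. We recover the profile by Laplace inversion, as is done in \cite{spa}.

\paragraph{The cumulant-generating function.}
Let $L_i=\log(\mathrm dQ_i/\mathrm dP_i)$, $M_i(\lambda)=\E_{P_i}e^{\lambda L_i}$ and $M=\prod_iM_i$. On the strip $0\le\operatorname{Re}\lambda\le1$ we have $|e^{\lambda L_i}|\le1+e^{L_i}$, so $|M_i^{(j)}|\le Cn^{-j/2}$ for $1\le j\le8$. On the part of the strip where $|\operatorname{Im}\lambda|\le c\sqrt n$, it follows that $|M_i-1|\le1/2$. There $\Lambda=\sum_i\log M_i$ satisfies $|\Lambda^{(j)}|\le Cn^{1-j/2}$ for $2\le j\le8$.

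Put $s=\lambda-\frac12$, $y=\lambda(\lambda-1)=s^2-\frac14$ and $\xi=s^d$. Since $\Lambda(0)=\Lambda(1)=0$,
\[
\Psi(\lambda):=\frac{\Lambda(\lambda)}y=\iint_{t_1,t_2\ge0,\ t_1+t_2\le1}\Lambda''(t_1+t_2\lambda)\diff t_1\diff t_2.
\]
Hence $|\Psi^{(j)}|\le Cn^{-j/2}$ for $0\le j\le6$. If $d=2$, symmetry gives $M_i(\lambda)=M_i(1-\lambda)$, so $\Psi$ is even in $s$. In both cases Taylor's formula at $s=0$ yields bounded real numbers $v,b_1,b_2$ with
\begin{equation}\label{eq:psi}
\Psi=v/2+b_1h\xi+b_2h^2\xi^2+O(h^3|\xi|^3).
\end{equation}
Letting $t\to0$ in \eqref{eq:reg} gives $\Lambda''(1)\ge2/K$. So $v=\Lambda''(1)+O(n^{-1/2})\ge1/K$ for large $n$.

\paragraph{Inversion.}
The two-sided Laplace transform of $\min\{e^z,1\}$ is $-1/y$ for $0<\operatorname{Re}\lambda<1$. Therefore, along $\lambda=a+it$ with $0<a<1$,
\[
1-\delta_g(\eps)=\E_P\min\{e^{\sum_iL_i},e^\eps\}=-\frac1{2\pi}\int_\R\frac{M(\lambda)}y\,e^{(1-\lambda)\eps}\diff t.
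\]
Subtract the same identity for $G_{\sqrt v}$ and let $a\uparrow1$. The difference $M-e^{vy/2}$ is bounded and is $O(|\lambda-1|)$ near $1$, so dominated convergence gives
\[
\delta_g(\eps)-\dG(v,\eps)=\frac1{2\pi}\int_\R\frac{M(\lambda)-e^{vy/2}}y\,e^{-it\eps}\diff t,\qquad\lambda=1+it.
\]
By \eqref{eq:reg}, $|M(1+it)|\le\exp(-\min\{t^2,n\}/K)$. So the range $|t|>\log n$ contributes $O(h^3)$. For $|t|\le\log n$, \eqref{eq:psi} gives
\[
\frac{M(\lambda)-e^{vy/2}}y=e^{vy/2}\Big[b_1h\xi+b_2h^2\xi^2+\tfrac12b_1^2h^2y\xi^2+O\big(h^3(1+|t|)^{10}\big)\Big].
\]
For a polynomial $p(s)$, define $\langle p\rangle$ by $\frac1{2\pi}\int p(s)e^{vy/2-it\eps}\diff t=q_v(\eps)\langle p\rangle(\eps)$. Then $\langle1\rangle=1$ and $\langle sp\rangle=\eps\langle p\rangle/v-\langle p\rangle'$. So $\langle s^j\rangle$ is a polynomial with the parity of $j$ and leading term $(\eps/v)^j$. Uniformly in $\eps$,
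\begin{equation}\label{eq:edge}
\delta_g=\dG(v,\cdot)+q_v\Big[b_1h\langle\xi\rangle+b_2h^2\langle\xi^2\rangle+\tfrac12b_1^2h^2\langle y\xi^2\rangle\Big]+O(h^3).
\end{equation}
If $d=2$, then $f=g$. If $d=1$, passing to $g^{-1}$ replaces $s$ by $-s$, which only changes the sign of $b_1$. In that case $\langle\xi\rangle=\eps/v\ge0$ for $\eps\ge0$, so \eqref{eq:edge} holds for $\delta_f$ on $\eps\ge0$ once $b_1$ is replaced by $|b_1|$.

\paragraph{Absorbing the corrections.}
By \eqref{eq:gauss} and the identity $2\partial_vq_v=q_v\langle y\rangle$, for small $\tau$ we have
\[
\dG(v+2\tau,\eps)=\dG(v,\eps)+q_v(\eps)\big(\tau+\tfrac12\langle y\rangle\tau^2\big)+O(|\tau|^3e^{-c\eps^2}).
\]
On $[0,\log n]$ this agrees with \eqref{eq:edge} up to $O(h^3)$ if we choose
\[
\tau=b_1h\langle\xi\rangle+h^2\Big[b_2\langle\xi^2\rangle+\tfrac12b_1^2\big(\langle y\xi^2\rangle-\langle y\rangle\langle\xi\rangle^2\big)\Big].
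\]
The polynomial $\langle y\xi^2\rangle-\langle y\rangle\langle\xi\rangle^2$ is even, and its terms of degree $2d+2$ cancel. So $V_f=v+2\tau$ is quadratic in $x=\eps^d$. Its coefficients $a_0,a_1,a_2$ are smooth functions of $(v,b_1,b_2,h)$, and at $h=0$ they equal
\begin{equation}\label{eq:coef}
\big(v,\ \ 2b_1v^{-d},\ \ 2b_2v^{-2d}+b_1^2\omega(v)\big)
\end{equation}
for a rational function $\omega$ with no pole in $(0,\infty)$. This proves the first assertion. The second follows by taking $\eps=\frac12\log n$, because $\delta_f$ is nonincreasing. \qed

\subsection{Proof of Lemma~\ref{lem:real}}

On $[-1,1]$, let $\rho_*(z)=\frac12$ if $d=2$, and $\rho_*(z)=\frac12+\frac18(5z^3-3z)$ if $d=1$. This is a probability density with mean $0$ and variance $1/3$, and $\rho_*\ge1/4$. Define $(v^*,b_1^*,b_2^*)$ by
\[
\log\int e^{\zeta z}\rho_*(z)\diff z=\zeta^2\big(v^*/2+b_1^*\zeta^d+b_2^*\zeta^{2d}\big)+O(\zeta^{2d+3}).
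\]
Then $v^*=1/3$. For $d=1$ the third moment is $1/35$, so $b_1^*>0$.

For $(v,b_1,b_2)$ near $(v^*,b_1^*,b_2^*)$, put
\[
F_n(\zeta)=\exp\Big\{\Big(\zeta^2-\frac1{4n}\Big)\big(v/2+b_1\zeta^d+b_2\zeta^{2d}\big)\Big\}.
\]
We seek $\rho=\rho_*+p$, with $p$ a polynomial of degree at most $2d+2$, such that $\int e^{\zeta z}\rho(z)\diff z$ interpolates $F_n$ at $\pm1/(2\sqrt n)$ and, with multiplicity $2d+1$, at $0$. Written in divided differences, these are $2d+3$ linear equations for $p$. As $n\to\infty$ they converge, uniformly in $(v,b_1,b_2)$, to the equations $\int z^j\rho=F_\infty^{(j)}(0)$ for $0\le j\le2d+2$. The limiting matrix is the invertible Gram matrix of the monomials, and the limiting solution at the base point is $p=0$. So on a fixed neighborhood of the base point, and for large $n$, there is a unique solution and it satisfies $|p|\le1/8$. For $d=2$, uniqueness shows that $\rho$ is even.

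Let $P$ and $Q$ have densities $e^{-z/(2\sqrt n)}\rho(z)$ and $e^{z/(2\sqrt n)}\rho(z)$. Both have mass $1$, because $F_n(\pm1/(2\sqrt n))=1$. Here $X=z$ is bounded and has density at least $1/16$ on $[-1,1]$ under both laws. So $|\E e^{itX}|\le\frac78+\frac18|\sin t|/|t|$, and \eqref{eq:reg} holds with an absolute constant. The step is symmetric when $d=2$. The conditions at $\zeta=0$, with $\zeta=s/\sqrt n$, say that $T(P,Q)^{\otimes n}$ has exactly the coefficients $(v,b_1,b_2)$ in \eqref{eq:psi}.

The map \eqref{eq:coef} has an invertible triangular Jacobian. Let $(\frac13,a_1^*,a_2^*)$ be its value at the base point. By the implicit function theorem, there is $\kappa\in(0,1/20)$ such that, for large $n$, every $(a_0,a_1,a_2)$ within $\kappa$ of this value in each coordinate is attained. Let $f_r$ be the symmetrized composition whose polynomial is $V_r$. For large $n$ we have $V_r\in[\frac14,\frac12]$ on $\eps\le\log n$.

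Suppose that $r\le r'$. Since $\dG$ increases in $v$, Lemma~\ref{lem:normal} gives $\delta_{f_r}\le\delta_{f_{r'}}+C_0h^3$ on $[0,\infty)$, with $C_0$ absolute. Define $g_r=f_r\otimes f_{0,\delta_0}$ with $\delta_0=2C_0h^3$. This operation commutes with symmetrization, so $g_r\in\cC_{n,d}$ when $K_0$ is large enough. For $\eps\ge0$ we have $\delta_{f_{r'}}(\eps)\le\delta_{f_{r'}}(0)\le1/2$, and therefore
\[
\delta_{g_{r'}}=\delta_{f_{r'}}+\delta_0(1-\delta_{f_{r'}})\ge\delta_{f_{r'}}+C_0h^3\ge\delta_{f_r}.
\]
By \eqref{eq:sym}, $f_r\ge g_{r'}$. \qed

\section{Exact Errors on the Class of Symmetric Curves}\label{app:props}

Here and in Appendix~\ref{app:convex}, advantage curves are described on $[0,1]$ only, and $x$ denotes their argument.

\subsection{Proof of Proposition~\ref{prop:227}}

If $D_f(1)\le D_g(1)=a$, then $(D_f-D_g)(u)\le\min\{u,a\}-au\le1/4$. Equality holds for $D_f(x)=\min\{x,1/2\}$ and $D_g(x)=x/2$. So $\mu^*$ has error $1/8$.

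Next take $f=f_{0,1/3}$ and $g=f_{\log3.5,0}$, so that $D_f(x)=\min\{x,1/3\}$ and $D_g(x)=5x/9$. Then $D_f(1)<D_g(1)$, both integrals equal $5/18$, and $(D_f-D_g)(1/3)=4/27$. By \eqref{eq:mugamma} and \eqref{eq:gap}, the error of $(\mu^*,\gamma)$ is at least $2/27$. Increasing $3.5$ slightly makes both comparisons strict.

Conversely, suppose that $f$ is preferred to $g$ and that $G=(D_f-D_g)(u)>0$. Then $0<u<1$. Write $y=1-u$ and $D_f(u)=u-a$ with $a\ge0$. A tangent to $D_g$ at $u$ has slope $1-\sigma$ with $0<\sigma\le1$, and it meets the diagonal at $u-b$ with $0<b\le u$. Thus $G=\sigma b-a$. Since $D_f(u)\le D_f(1)\le D_g(1)\le D_g(u)+(1-\sigma)y$, we obtain
\[
G/b\le\sigma\le1-G/y.
\]
The curve $D_g$ lies below the diagonal and the tangent, while $D_f(x)\ge(u-a)\min\{x/u,1\}$. So $\int D_f\le\int D_g$ implies $\sigma(y+b)^2\le y^2+a(1+y)$. Equivalently,
\[
G(1+y)\le y^2+\sigma R,\qquad R=b(1+y)-(y+b)^2\le\tfrac14(1-y)^2-y^2.
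\]
If $R\le0$, using $\sigma\ge G/b$ gives $G\le y^2b/(y+b)^2\le\frac4{27}(y+b)\le\frac4{27}$. If $R>0$, using $\sigma\le1-G/y$ and the upper bound on $R$ gives $G\le y(1-y)^2/(1+y)^2\le\frac4{27}$. \qed

\subsection{Proof of Proposition~\ref{prop:sup}}

Use the parameters $-f(\beta_j)$ with $\beta_j=j/(k+1)$ for $j=1,\dots,k$. For symmetric $f$, the inequality $f(\alpha)>\beta_j$ is equivalent to $f(\beta_j)>\alpha$. So if $f$ is preferred to $g$, no $\beta_j$ lies in $[f(\alpha),g(\alpha))$. Hence $g-f\le1/(k+1)$, which gives $\Delta_\infty(f,g)\le1/(k+1)$.

For the lower bound, fix $0<b<1/(k+1)$ and a small $\rho>0$, and let $\alpha_i=\rho^{k+2-i}$ for $i=1,\dots,k+1$. Let $f_i$ be the largest element of $\cF$ with $f_i(\alpha_i)\le1-ib$. Let $g_i$ be the largest element of $\cF$ below all $f_l$ with $l\ne i$. For $\eps\ge0$ we have $\delta_{f_i}(\eps)=(ib-e^\eps\alpha_i)_+$ and $\delta_{g_i}=\max_{l\ne i}\delta_{f_l}$. At $e^\eps=\sqrt\rho/\alpha_i$, this gives $\delta_{f_i}=ib-\sqrt\rho$ and $\delta_{g_i}\le(i-1)b$. By Lemma~\ref{lem:dm}, the error is at least $b-\sqrt\rho$, which can be made arbitrarily close to $1/(k+1)$.

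Finally, for any $\delta<1$ and large $\eps$, the interpreter $(\mu^*,\gamma)$ prefers $f_{0,\delta}$ to $f_{\eps,0}$, and $\Delta_\infty(f_{0,\delta},f_{\eps,0})=\delta$. \qed

\section{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

For the upper bound, use the parameters $D_f^*(j/k)$ for $j=0,\dots,k-1$, which are positive multiples of values of $\delta_f$. On $[0,1]$ the function $D_f^*$ is convex, has slopes in $[-1,0]$ and vanishes at $1$. Its linear interpolant on the grid lies above it, by at most $1/(4k)$. So if $f$ is preferred to $g$, then $D_f^*\le D_g^*+1/(4k)$, and the error is at most $1/(8k)$.

For the lower bounds, fix $G>0$. To a point $p=(u,a)$ with $a+G\le u$, and to a line $l(x)=b+sx$ with $b\ge0$ and $s\in[0,1]$, associate the curves
\[
D_{f_p}(x)=(a+G)\min\{x/u,1\},\qquad D_{g_l}(x)=\min\{x,l(x)\}.
\]
If $p$ lies on $l$, then $\Delta(f_p,g_l)\ge G/2$. Say that a parameter $\theta$ \emph{detects} this incidence if $\theta(f_p)>\theta(g_l)$. It suffices to find an incidence that no parameter detects. We use two observations.

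\begin{enumerate}
\item[(i)] Let $l,l'$ pass through $p$ with slopes $s<s'$. Suppose that both lie below the diagonal on $[u-r,u+r]\subseteq[0,1]$, and that $r(s'-s)\ge2G$. Running a different test for each outcome of the coin gives
\[
D_{g_l\oplus g_{l'}}(u)\ge\tfrac12\big(l(u-r)+l'(u+r)\big)\ge a+G.
\]
So $f_p\ge g_l\oplus g_{l'}$, and a mixture-convex parameter cannot detect both incidences.

\item[(ii)] Let $p,p'$ lie on $l$ with abscissas $u<u'$, and suppose that $(u'-u)\min\{s,b\}\ge2G$. The average of $D_{f_p}$ and $D_{f_{p'}}$ equals $l(u)+G-(b+G)(u'-u)/(2u')$ at $u$, and equals $l(u')+G-s(u'-u)/2$ at $u'$. It is thus below $l$ at both of its vertices, and hence below $D_{g_l}$ everywhere. An average-concave parameter cannot detect both incidences.
\end{enumerate}

For $k$ mixture-convex parameters, take $p=(2/3,1/3)$ and the $k+1$ lines through $p$ with slopes $i/(2k)$ for $i=0,\dots,k$. By (i) with $r=1/3$ and $G=1/(12k)$, some incidence is undetected. The error is at least $1/(24k)$.

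For parameters of both types, put $N=4k$ and $G=1/(64N)$. Consider the $2N^4$ incidences given by
\[
u=\frac i{4N},\quad s=\frac j{8N},\quad b=\frac m{32N^2},\qquad 2N\le i<3N,\quad N\le j<2N,\quad 4N^2\le m<6N^2,
\]
with $i,j,m$ integers. They involve $2N^3$ lines. They involve at most $6N^3$ points, since $32N^2a=m+ij$ is an integer in $[6N^2,12N^2)$. Observation (i) applies with $r=1/4$, and so does (ii). Each parameter therefore detects at most one incidence per point or at most one per line, and so at most $6N^3$ in total. Since $6kN^3<2N^4$, some incidence is undetected. The error is at least $G/2=1/(512k)$. \qed

\end{document}
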